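# Tight Memory and Regret Bounds for Linear Contextual Bandits under Underestimated Corruption and Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The one-pass algorithm of Tani and Futami for linear contextual bandits with corruption and heavy-tailed noise needs an upper bound on the total corruption. A bound $\bar C$ on the corruption that lowers rewards is unavoidable. Multi-armed bandits, however, need no bound on the amount $C$ that raises them. We determine how far this second requirement can be relaxed in any fixed dimension $d$, when $\bar C$ is at least the noise level $T^{1/(1+\epsilon)}$.

Suppose the regret must be $\tilde O(R+C)$ for all $C\le mR$. Over a polynomial range of $m$, the smallest possible $R$ is $\tilde\Theta(m^{d/2}\bar C)$, and attaining it takes $\tilde\Theta(m^{(d-2)/2})$ bits of memory. Thus memory polynomial in the horizon is necessary already in dimension three, which rules out every algorithm that stores only an estimate and a design matrix. We also determine the whole trade-off between $R$ and the regret at each $C$ for learners with unrestricted memory.

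## 1 Introduction

In a linear contextual bandit, the learner chooses an action $X_t$ from a changing decision set and observes a noisy version of $\langle X_t,\theta^*\rangle$. Tani and Futami (2026) allow noise with only a $(1+\epsilon)$-th moment and an adversary who alters the rewards. They pursue three goals: robustness, an update whose cost does not grow with time, and no prior knowledge of the amount of corruption. For the third goal, their guarantees replace the unknown amount by a known upper bound. They say nothing once this bound is exceeded.

The two signs of the corruption behave differently here. **Corruption that lowers rewards must be bounded in advance.** A learner with clean regret $R$ can be driven to linear regret by lowering rewards by $O(R)$ in total (He et al., 2022). **Corruption that raises rewards need not be**, at least in multi-armed bandits, where UCB pays only additively for it (Feng et al., 2020). Fake clicks and purchased ratings are of this second kind.

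A natural improvement of the result of Tani and Futami would therefore use a bound $\bar C$ only for the downward corruption and pay additively for the unknown upward corruption $C$. We show exactly how much of this is possible, and that a one-pass estimator cannot achieve it.

- **Lower bounds (Theorem 5.1, Corollary 5.2).** Let $m\le(T/\bar C)^{2/(d+6)}$. Regret $\tilde O(R+C)$ for all $C\le mR$ requires $R=\tilde\Omega(m^{d/2}\bar C)$. It also requires $\tilde\Omega(m^{(d-2)/2})$ bits of memory, unless $R=\tilde\Omega(\sqrt{T\bar C}\,m^{(d-6)/4})$. These bounds are unconditional and apply to randomized learners.
- **A matching algorithm (Theorem 4.3).** One deterministic algorithm attains both the regret bound and the memory bound under heavy-tailed noise.
- **The complete trade-off (Theorem 4.4, Corollary 5.3).** We find the optimal regret at every $C$, given the regret at $C=0$. The best guarantee that is additive for all $C$ is
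$$\tilde\Theta\big(\bar C^{\alpha}T^{1-\alpha}+C\big),\qquad \alpha=\min\Big\{\frac6{d+6},\frac4{d+2}\Big\}.$$

For example, take $d=4$, finite variance and $\bar C=\sqrt T$. The best additive guarantee is $\tilde O(T^{0.7}+C)$, and it needs $\tilde\Omega(T^{0.1})$ bits. With polylogarithmic memory, the exponent $0.7$ rises to at least $0.75$.

Section 2 reviews earlier work and Section 3 gives the model. Sections 4 and 5 state the upper and lower bounds, Section 6 explains the proofs, and Section 7 concludes. The appendices contain complete proofs.

## 2 Related Work

Table 1 compares the guarantees.

| Paper | $\bar C$ must bound | Heavy tails | Memory | Regret |
|---|---|---|---|---|
| He et al. (2022) | both signs | No | $O(1)$ numbers | $\sqrt T+\bar C$ |
| Tani and Futami (2026) | both signs | Yes | $O(1)$ numbers | $T^{\frac1{1+\epsilon}}+T^{\frac{1-\epsilon}{2(1+\epsilon)}}\bar C$ |
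| Corollary 5.2 | downward part | Yes | $m^{(d-2)/2}$ bits | $R+C$ for $C\le mR$, with $R=m^{d/2}\bar C$ |
| Corollary 5.3 | downward part | Yes | unrestricted | $\bar C^\alpha T^{1-\alpha}+C$ for all $C$ |

*Table 1. Factors depending on $d$ and $\log T$ are omitted. The last two rows assume $\bar C\ge T^{1/(1+\epsilon)}$.*

He et al. (2022) obtain regret $\tilde O(d\sqrt T+d\bar C)$ by uncertainty weighting, matching the lower bound of Bogunovic et al. (2021). Our estimator uses their weighting idea, the truncation of Bubeck et al. (2013), and the rare updates of Abbasi-Yadkori et al. (2011). Wei et al. (2022) adapt to an unknown budget, but their adversary commits before seeing the action. Liu et al. (2024) compare the two adversaries.

Feng et al. (2020) are closest to our use of signs. They show that standard multi-armed algorithms pay additively for manipulation that spares the best arm, and they note that raising its rewards is harmless too. The problem of extrapolating from some actions to others does not arise in their model.

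Wang et al. (2025), Kim et al. (2026), and Tani and Futami (2026) give robust algorithms with constant-cost updates. Multi-armed bandits can be learned with a constant number of memory words (Liau et al., 2018). Recent memory lower bounds for bandits also restrict the number of batches (Huang et al., 2026; Lyu and Huang, 2026). Ours allows full adaptivity and grows polynomially with $T$, although the model has only $d=O(1)$ parameters. We know of no earlier bound of this kind for linear bandits.

Our proofs adapt several known tools:

- approximation of convex bodies from an outer sphere (Dudley, 1974; Bronshtein and Ivanov, 1975);
- hiding one good action in a packing, as in misspecified linear bandits (Lattimore et al., 2020);
- information arguments for one-way communication (Kremer et al., 1999; Bar-Yossef et al., 2004);
- importance-weighted experts with multiplicative updates (Auer et al., 2002; Cesa-Bianchi et al., 2007).

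## 3 Problem Setting and Challenges

### 3.1 Problem Setting

**Notation.** The dimension $d\ge2$ is a constant and $T\ge2$. Constants in $O(\cdot)$ may depend on $d$, and $\tilde O,\tilde\Omega$ also hide powers of $\log T$. We write $c^\pm=\max\{\pm c,0\}$ and $\|x\|_V=\sqrt{x^\top Vx}$. The projection of $z$ onto $[-\tau,\tau]$ is $[z]_\tau$.

In round $t$, the learner sees a nonempty finite subset $\mathcal X_t$ of the Euclidean unit ball, which may depend on the past. It chooses $X_t\in\mathcal X_t$ and observes
$$r_t=\langle X_t,\theta^*\rangle+\eta_t+c_t,\qquad\|\theta^*\|\le1.$$
The adversary chooses $c_t$ after seeing $X_t$ and $\eta_t$. Let $\mathbb E_t$ condition on everything up to and including the choice of $X_t$.

**Assumption 3.1.** For a known $\epsilon\in(0,1]$, we have $\mathbb E_t\eta_t=0$ and $\mathbb E_t|\eta_t|^{1+\epsilon}\le1$.

**Assumption 3.2.** Almost surely, $\sum_tc_t^-\le\bar C$ and $\sum_tc_t^+\le C$. The learner knows $\bar C$ but not $C$, and $T^{1/(1+\epsilon)}\le\bar C\le T$.

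The lower limit on $\bar C$ is the regret that the noise alone forces. The regret is
$$\mathrm{Reg}(T)=\sum_{t=1}^T\Big(\max_{x\in\mathcal X_t}\langle x,\theta^*\rangle-\langle X_t,\theta^*\rangle\Big).$$
For a given learner, $\mathcal R(C)$ denotes the supremum of $\mathbb E\,\mathrm{Reg}(T)$ over all environments that satisfy these assumptions.

**Definition 3.3 (Tolerance).** Let $m\in[1,\infty]$. A learner is *$(R,m)$-tolerant* if $\mathcal R(C)\le\kappa(R+C)$ for all $C\le mR$, where $1\le\kappa=\tilde O(1)$.

**Definition 3.4 (Memory).** A learner *uses $S\ge1$ bits* if it has states $Z_t\in\{0,1\}^S$, with $Z_1$ fixed, such that
$$X_t=f_t(\zeta,Z_t,\mathcal X_t),\qquad Z_{t+1}=g_t(\zeta,Z_t,\mathcal X_t,r_t).$$
The measurable maps $f_t,g_t$ are arbitrary. The private random string $\zeta$ is not counted as memory.

### 3.2 Limitations of Existing Work

An optimistic algorithm tuned to a total budget $R$ is analyzed through a confidence ellipsoid. When $C\gg R$, the ellipsoid may miss $\theta^*$ even if most of the corruption is upward. The reason is that raising the rewards of some actions lowers the extrapolated rewards of others. Tuning to the budget $mR$ repairs the ellipsoid, but it also multiplies the regret bound at $C=0$ by $m$.

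The algorithm of Tani and Futami stores a vector and a $d\times d$ matrix. At polylogarithmic precision this is $\tilde O(1)$ bits. Our memory lower bound therefore covers every change to its loss, weights, bonus or randomization.

## 4 Method

### 4.1 The algorithm

The inputs are $R\in[\bar C,T]$ and $m\ge1$. Put $\tau=T^{1/(1+\epsilon)}$, $\beta=38+3\log T$ and $\bar r_t=[r_t]_\tau$.

**Estimator.** Let $V_0=I$ and $s_t=\|X_t\|_{V_{t-1}^{-1}}$. Let $\omega_t$ be the largest integer power of two not exceeding $1/(R\max\{s_t,1/T\})$. Set
$$V_t=V_{t-1}+\omega_tX_tX_t^\top,\qquad\tilde\theta_t=V_t^{-1}\sum_{s\le t}\omega_sX_s\bar r_s.$$
The algorithm works in epochs, during which a matrix $\bar V$ and an estimate $\hat\theta$ are frozen. An epoch begins at $t=1$ and whenever $\det V_{t-1}>2\det\bar V$. We then set $\bar V=V_{t-1}$ and let $\hat\theta$ be the projection of $\tilde\theta_{t-1}$ onto the unit ball in the norm $\|\cdot\|_{\bar V}$.

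Using the values frozen in round $t$, define
$$w_t(x)=\beta\|x\|_{\bar V^{-1}},\qquad U_t=\max_{x\in\mathcal X_t}\big\{\langle x,\hat\theta\rangle+w_t(x)\big\},\qquad D_t(x)=U_t-\langle x,\hat\theta\rangle.$$
A maximizer is called the *optimistic action*. We have $D_t\ge w_t$ on $\mathcal X_t$, with equality at that action. For the analysis, put $u_t=\theta^*-\hat\theta$ and $M=\max\{1,C/R\}$. Note that $\|u_t\|\le2$.

**Lemma 4.1.** However the actions are chosen, there are $O(\log T)$ epochs and $\sum_tw_t(X_t)=\tilde O(R)$. With probability at least $1-2/T$, every round satisfies $\|u_t\|_{\bar V}\le\beta M$.

**Searching for underestimated actions.** The widths may be too small by the unknown factor $M$. The next lemma supplies a short list of regions in which to look for underestimated actions. A *chain* is a finite nested sequence of sets.

**Lemma 4.2.** For every $m\ge1$ there are $O(m^{(d-2)/2}\log 2m)$ chains of subsets of $\mathbb R^d$, each of length $O(m)$, with the following property. If $\|z\|\le1$, $\|g\|\le2m$ and $\langle z,g\rangle\ge1$, then some member $G$ of some chain satisfies
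$$z\in G\subseteq\{z':\langle z',g\rangle\ge1/4\}.$$

A *level* is a number $\Delta\in\{1,\frac12,\frac14,\dots\}$ with $\Delta\ge\Delta_0:=128R/T$. Let
$$\mathcal X_t(\Delta)=\{x\in\mathcal X_t:D_t(x)\le2\Delta\}.$$
Let $\mathcal G(\Delta,m)$ consist of the chains of Lemma 4.2 together with their preimages under $x\mapsto\beta\bar V^{-1/2}x/(2\Delta)$. The *current set* of a chain is its largest member that has not been discarded, if any.

> **Algorithm 1.** In each round $t$:
>
> 1. If an epoch begins, form $\mathcal G(\Delta,m)$ for every level, with nothing discarded. Give each chain the score $0$.
> 2. Let $\Delta_t$ be the largest level $\Delta$ at which the current set of some chain meets $\mathcal X_t(\Delta)$. Put $\Delta_t=0$ if there is none.
> 3. If $\Delta_t=0$, play the optimistic action. Otherwise choose one such chain, play an action in the intersection, and add $\bar r_t-\langle X_t,\hat\theta\rangle-\Delta_t/4$ to that chain's score. If the score falls below $-\beta\bar C$, discard the current set and reset the score to $0$.
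> 4. Update $V_t$ and $\tilde\theta_t$.

### 4.2 Regret guarantee

**Theorem 4.3.** If $m^{d/2}\bar C\le R\le T$, then Algorithm 1 is $(R,m)$-tolerant. It can be implemented with $\tilde O(m^{(d-2)/2})$ bits.

To describe the regret beyond this range of $C$, define
$$\psi_R(\mu)=\frac1\mu\min\Big\{1,\frac{\mu^{(d-2)/2}\bar C}{R}\Big\},\qquad\Psi_R(C)=\sup\Big\{\psi_R(\mu):\Big(\frac R{\bar C}\Big)^{2/d}<\mu\le\frac CR\Big\},$$
where an empty supremum is $0$.

**Theorem 4.4.** For every $R\in[\bar C,T]$ there is a randomized learner such that, for all $C\ge0$ simultaneously,
$$\mathcal R(C)=\tilde O\big(R+C+T\,\Psi_R(C)\big).$$

Both theorems are proved in Appendix C.

## 5 Lower Bounds

**Theorem 5.1.** Consider any learner with $\mathcal R(0)\le R$, and let $\mu\ge1$. Suppose that either

- **(a)** $\mu^{d/2}\ge R/\bar C$, or
- **(b)** the learner uses $S\le\mu^{(d-2)/2}/45$ bits.

Then
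$$\mathcal R(2^{11}\mu R)\ge2^{-17}\,T\,\psi_R(\mu)-\bar C.$$
The hard environments have no noise, and their decision sets are fixed in advance.

Part (a) shows that Theorem 4.4 is optimal at every $C\le T$, up to polylogarithmic rescaling of $R$, $C$ and the regret. Indeed, take any learner and put $R=4\mathcal R(0)$. Lemma D.1 gives $R\ge\bar C$ and $\mathcal R(C)=\Omega(C)$. Hence
$$\mathcal R(2^{11}C)=\Omega\big(R+C+T\Psi_R(C)\big).$$
The optimal curve can have a jump. With $m=(R/\bar C)^{2/d}$, its value changes from $mR$ to $mR+T/m^2$ as $C$ passes $mR$. Part (b) says that for a learner with $S$ bits, the term $T\psi_R$ appears already at $C$ of order $S^{2/(d-2)}R$.

Put $m_\star=(T/\bar C)^{2/(d+6)}$.

**Corollary 5.2 (Optimal regret and memory).** Let $1\le m\le m_\star$. Every $(R,m)$-tolerant learner has $R=\tilde\Omega(m^{d/2}\bar C)$. If it uses $S$ bits, then
$$S=\tilde\Omega\big(m^{(d-2)/2}\big)\qquad\text{or}\qquad R=\tilde\Omega\big((m_\star/m)^{(d+6)/4}\,m^{d/2}\bar C\big).$$
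Conversely, $R=m^{d/2}\bar C$ and $S=\tilde O(m^{(d-2)/2})$ are attained together.

Thus, when $m$ is polynomially smaller than $m_\star$, any polynomial saving in memory causes a polynomial loss in regret.

**Corollary 5.3 (No bound on the upward corruption).** The smallest $R$ for which an $(R,\infty)$-tolerant learner exists is $\tilde\Theta(\bar C^\alpha T^{1-\alpha})$, where $\alpha=\min\{6/(d+6),4/(d+2)\}$. For $d\in\{3,4,5\}$, such a learner with $S$ bits must have
$$R=\tilde\Omega\Big(\sqrt{T\bar C}\;S^{-\frac{6-d}{2d-4}}\Big).$$
In these dimensions, attaining the optimal $R$ requires $\tilde\Omega\big((T/\bar C)^{(d-2)/(d+6)}\big)$ bits.

**Remark 5.4.** Changing decision sets are responsible for the memory cost and for one factor of $m$ in the regret. With a fixed decision set, $(R,m)$-tolerance is possible with $R=m^{(d-2)/2}\bar C$ and $O(\log T)$ bits (Appendix C.1).

The theorem and the corollaries are proved in Appendix D.

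## 6 Proof Sketch

**The attack.** The learner chooses between the action $0$ and actions proportional to $(1,y)$, all of which appear to have reward $-\Delta$. Suppose a new point $y^*$ lies at distance about $\Delta$ outside the convex hull of the other points shown so far. Then some linear function equals $+\Delta$ at $y^*$ and is at most $-\Delta$ at all the others. The adversary conceals this function by lowering the rewards of $y^*$ and raising all other rewards. To rule this out, the learner must spend regret of order $\bar C$ on $y^*$.

**Counting new points.** Take $\Delta\approx1/\mu$. A sphere holds about $\mu^{(d-2)/2}$ suitably separated points. A slowly expanding sphere presents about $\mu$ such layers, so checking every point costs $\mu^{d/2}\bar C$. This gives part (a).

**Forgetting.** A learner with far fewer than $\mu^{(d-2)/2}$ bits cannot tell which points of a single sphere it has already seen. It must either check old points repeatedly or overlook a new one. This gives part (b).

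**The upper bounds.** Algorithm 1 spends regret $\tilde O(\bar C)$ on each of $\tilde O(m^{d/2})$ sets, and it stores one index and one score per chain. A set survives longer only if its rewards exceed the predictions, and this excess is charged to the estimation error and to $C$. For Theorem 4.4, actions that these sets may miss are probed at random at a low rate.

## 7 Conclusion

The bound on the corruption used by Tani and Futami can be relaxed for upward corruption, and we have determined the price in regret. The optimal relaxation needs memory polynomial in the horizon, so it cannot be combined with their one-pass design.

Our results treat $d$ as a constant and assume $\bar C\ge T^{1/(1+\epsilon)}$. The learner of Theorem 4.4 enumerates a net of size $T^{O(d)}$. For $m=\infty$ we prove a memory lower bound but no matching memory upper bound.

## A Analysis for the Confidence Interval

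Let $r'_t=\langle X_t,\theta^*\rangle+\eta_t$ and write
$$\bar r_t=\langle X_t,\theta^*\rangle+b_t+\xi_t+\bar c_t,\tag{1}$$
where $b_t=\mathbb E_t([r'_t]_\tau-r'_t)$, $\xi_t=[r'_t]_\tau-\mathbb E_t[r'_t]_\tau$ and $\bar c_t=[r_t]_\tau-[r'_t]_\tau$. The number $\bar c_t$ lies between $0$ and $c_t$.

Minkowski's inequality gives $\mathbb E_t|r'_t|^{1+\epsilon}\le4$. Also $|z-[z]_\tau|\le|z|^{1+\epsilon}\tau^{-\epsilon}$ and $[z]_\tau^2\le|z|^{1+\epsilon}\tau^{1-\epsilon}$. Since $\tau^{1+\epsilon}=T$,
$$|b_t|\le\frac{4\tau}T,\qquad|\xi_t|\le2\tau,\qquad\mathbb E_t\xi_t^2\le\mathbb E_t[r'_t]_\tau^2\le\frac{4\tau^2}T.\tag{2}$$

**Lemma A.1.** Let $Y_0=0$ and $Y_t=P_tY_{t-1}+v_t\xi_t/\tau$. Suppose the matrix $P_t$ and the vector $v_t$ have norm at most $1$ and are determined once $X_t$ is chosen. Then $\Pr(\|Y_t\|>\beta_0)\le T^{-3}$ for each $t\le T$, where $\beta_0=31+3\log T$.

*Proof.* The function $f(y)=\exp\sqrt{1+\|y\|^2}$ satisfies $\nabla^2f\preceq2fI$ and $f(y+z)\le e^{\|z\|}f(y)$. By Taylor's theorem and (2),
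$$\mathbb E_tf(Y_t)\le(1+4e^2/T)f(P_tY_{t-1})\le(1+30/T)f(Y_{t-1}).$$
Thus $\mathbb Ee^{\|Y_t\|}\le e^{31}$, and Markov's inequality finishes the proof. ∎

**The good event.** A *test* is one member of one chain, at one level and in one epoch. Its *samples* are the rounds in which step 3 selects that chain while the member is current. Let $\mathcal E$ be the event that
$$\Big\|\sum_{s\le t}\omega_sX_s\xi_s\Big\|_{V_t^{-1}}\le\frac{\beta_0\tau}R\qquad\text{and}\qquad\Big|\sum_{s\in\mathcal S}\xi_s\Big|\le\beta_0\tau\tag{3}$$
for every $t$ and every initial segment $\mathcal S$ of the samples of a test.

For the first inequality, apply Lemma A.1 with $P_t=V_t^{-1/2}V_{t-1}^{1/2}$ and $v_t=R\omega_tV_t^{-1/2}X_t$. For the second, fix a round $s_0$. Take $P_t=1$, and let $v_t$ indicate that $t$ is a sample of a test whose first sample was $s_0$. A union bound gives $\Pr(\mathcal E^c)\le(T+T^2)T^{-3}\le2/T$.

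**Proof of Lemma 4.1.** Since $\omega_t\le T$, we have $\det V_T\le(1+T^2)^d$, which bounds the number of epochs.

Next, $\det V_t=(1+\omega_ts_t^2)\det V_{t-1}$ and $\omega_ts_t^2\le1$. Hence $\sum_t\omega_ts_t^2\le2d\log(1+T^2)$. The definition of $\omega_t$ gives $s_t\le2R\omega_ts_t^2+1/T$. Within an epoch, $\bar V\preceq V_{t-1}$ and $\det V_{t-1}\le2\det\bar V$, so $V_{t-1}\preceq2\bar V$. Therefore
$$\sum_tw_t(X_t)\le\sqrt2\,\beta\sum_ts_t=\tilde O(R).$$

Finally, by (1),
$$\tilde\theta_t-\theta^*=V_t^{-1}\Big(-\theta^*+\sum_{s\le t}\omega_sX_s(b_s+\xi_s+\bar c_s)\Big).$$
We have $\|\omega_sX_s\|_{V_t^{-1}}\le1/R$ and $\tau\le\bar C\le R$. On $\mathcal E$ it follows that
$$\|\tilde\theta_t-\theta^*\|_{V_t}\le1+\frac{4\tau+\beta_0\tau+\bar C+C}R\le\beta-1+\frac CR\le\beta M.$$
The projection does not increase this distance. ∎

Define $K=\sum_t(|\langle X_t,u_t\rangle|+c_t^+)$. On $\mathcal E$ we have $|\langle X_t,u_t\rangle|\le Mw_t(X_t)$, and always $K\le2T+C$. Hence
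$$K=\tilde O(R+C)\ \text{ on }\mathcal E,\qquad\mathbb EK=\tilde O(R+C).\tag{4}$$

## B Proof of Lemma 4.2

Put $\delta=1/(8m)$ and $y(z)=z/\|z\|_\infty$. Let $F$ be a facet of $[-1,1]^d$. Inside its affine hull, take the sphere of radius $3\sqrt d$ about the center of $F$. This sphere has dimension $d-2$, so it has a $\sqrt{2\delta}$-net of size $O(m^{(d-2)/2})$.

For each facet $F$, net point $p$ and integer $0\le j\le\log_2(2m\sqrt d)$, form the chain
$$G_\ell=\big\{z:\ 2^{-j-1}<\|z\|_\infty\le2^{-j},\ \ y(z)\in F,\ \ \|y(z)-p\|\le\ell\delta\big\},\qquad1\le\ell\le\lceil4\sqrt d/\delta\rceil.$$
The number and the length of these chains are as claimed.

Let $z,g$ be as in the lemma. Then $1/(2m\sqrt d)\le\|z\|_\infty\le1$, which determines $j$. Choose a facet $F$ containing $y=y(z)$. Write the component of $g$ parallel to $F$ as $\rho n$, where $n$ is a unit vector parallel to $F$ and $0\le\rho\le2m$.

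The ray from $y$ in direction $n$ meets the sphere after distance at least $2\sqrt d$. Let $p$ be a net point within $\sqrt{2\delta}$ of the meeting point. Then $h:=\langle p-y,n\rangle\ge1$, and
$$\|p-y\|\le\sqrt{h^2+2\delta}\le h+\delta.$$
Take $\ell=\lceil\|p-y\|/\delta\rceil$. It is in range because $\|p-y\|\le4\sqrt d$, and $z\in G_\ell$.

Now let $z'\in G_\ell$ and $y'=y(z')$. Then $\langle p-y',n\rangle\le\ell\delta\le h+2\delta$, so $\langle y-y',n\rangle\le2\delta$. It follows that $\langle y-y',g\rangle\le4m\delta=1/2$. Since $\langle y,g\rangle\ge1$, we obtain
$$\langle z',g\rangle=\|z'\|_\infty\langle y',g\rangle\ge\frac{\|z\|_\infty}2\cdot\frac{\langle y,g\rangle}2\ge\frac14.\qquad∎$$

## C Regret Analysis

Call round $t$ *deceptive at level $\Delta$* if some $x\in\mathcal X_t(\Delta)$ has $\langle x,u_t\rangle\ge\Delta$. Let $\Delta_t^*$ be the largest such level, or $0$ if there is none.

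**Lemma C.1.** For any choice of actions,
$$\mathrm{Reg}(T)\le256R+2\sum_t\Delta_t^*+\sum_tD_t(X_t)+K.$$

*Proof.* Let $x^*$ be optimal in round $t$ and put $e_t=\langle x^*,\theta^*\rangle-U_t$. The regret of the round equals $e_t+D_t(X_t)-\langle X_t,u_t\rangle$.

Suppose $e_t>2\Delta_0$. Then $\langle x^*,u_t\rangle=e_t+D_t(x^*)$ lies in $(2\Delta_0,2]$, and hence in $(\Delta,2\Delta]$ for some level $\Delta$. Both $e_t$ and $D_t(x^*)$ are at most $2\Delta$, so the round is deceptive at level $\Delta$. In all cases, therefore, $e_t\le2\Delta_0+2\Delta_t^*$. ∎

**Lemma C.2.** Suppose $\mathcal E$ holds, round $t$ is deceptive at level $\Delta$, and $m\ge\min\{M,1/\Delta\}$. Then some member $G$ of a chain in $\mathcal G(\Delta,m)$ meets $\mathcal X_t(\Delta)$ and satisfies $\langle x',u_t\rangle\ge\Delta/4$ for all $x'\in G$.

*Proof.* Let $x$ witness that the round is deceptive. If $m\ge1/\Delta$, apply Lemma 4.2 to $z=x$ and $g=u_t/\Delta$. If $m\ge M$, apply it to
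$$z=\frac{\beta\bar V^{-1/2}x}{2\Delta},\qquad g=\frac{2\bar V^{1/2}u_t}\beta.$$
Here $\|z\|=w_t(x)/(2\Delta)\le1$, and $\|g\|\le2M$ by Lemma 4.1. In both cases $\langle z,g\rangle=\langle x,u_t\rangle/\Delta$, and the same identity holds for every other action $x'$. ∎

**Lemma C.3.** Run Algorithm 1 with parameter $m\le T$, but allow step 3 to be executed only in a set $\mathcal T$ of rounds, selected before their rewards are seen. On $\mathcal E$:

1. $\Delta_t\ge\Delta$ whenever $t$ is deceptive at a level $\Delta$ with $\min\{M,1/\Delta\}\le m$;
2. $\sum_{t\in\mathcal T}\Delta_t=\tilde O(m^{d/2}\bar C+R+C)$.

*Proof.* By (1), the score of a test at level $\Delta$ after the samples $\mathcal S$ is
$$\sum_{s\in\mathcal S}\big(\langle X_s,u_s\rangle-\Delta/4+\bar c_s\big)+\sum_{s\in\mathcal S}(b_s+\xi_s).$$
By (2) and (3), the second sum has absolute value at most $(\beta_0+4)\tau\le(\beta-1)\bar C$.

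For part 1, take $G$ from Lemma C.2. The vector $u_s$ is constant during the epoch. So the score of $G$ never falls below $-\bar C-(\beta-1)\bar C$, and $G$ is never discarded. The current set of its chain therefore contains $G$ and meets $\mathcal X_t(\Delta)$.

For part 2, let $\mathcal S$ be the set of all samples of a test. Before its last sample, the score was at least $-\beta\bar C$. Hence
$$|\mathcal S|\,\Delta\le1+8\beta\bar C+4\sum_{s\in\mathcal S}\big(|\langle X_s,u_s\rangle|+c_s^+\big).$$
There are $\tilde O(m^{d/2})$ tests, and their samples are disjoint. Sum over the tests and use (4). ∎

### C.1 Proof of Theorem 4.3 and Remark 5.4

**Regret.** If $C\le mR$, then $M\le m$. On $\mathcal E$, Lemma C.3 gives $\Delta_t^*\le\Delta_t$ and $\sum_t\Delta_t=\tilde O(R+C)$. Also $D_t(X_t)\le2\Delta_t+w_t(X_t)$. Lemmas C.1 and 4.1, together with (4), now give $\mathrm{Reg}(T)=\tilde O(R+C)$ on $\mathcal E$. The complement contributes at most $4$ to the expectation.

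**Memory.** We may assume $3R\le T$, since otherwise any learner is tolerant. Round the coordinates of the actions toward zero to multiples of $1/(dT)$, and round the rewards to multiples of $1/T$. This increases each corruption budget by at most $2$ and changes the regret by at most $2$. Run the algorithm on the rounded problem with $(\bar C+2,3R)$ in place of $(\bar C,R)$. The regret argument still applies.

Every weight is a power of two between $1/(2T)$ and $T$. So $V_t$, the vector $\sum_s\omega_sX_s\bar r_s$ and their frozen copies are specified exactly by $O(\log T)$ bits. For each chain, store the index of the current set, its number of samples, and the sums of their actions and clipped rewards. These take $O(\log T)$ bits and determine the score. There are $\tilde O(m^{(d-2)/2})$ chains over all levels. ∎

**Fixed decision sets.** In this case $\mathcal X_t(\Delta)$ is constant during an epoch. Replace each chain by its smallest member that meets this set, and drop the chain if there is none. Lemma C.2 remains true, and only $\tilde O(m^{(d-2)/2})$ tests remain. If ties in step 3 are broken in a fixed order, the tests run one after another. One index and one score then suffice. ∎

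### C.2 Proof of Theorem 4.4

We may assume $128R\le T$, so that levels exist. Put $m_1=(R/\bar C)^{2/d}$. Let $\Theta_0$ be a $1/T$-net of the unit ball with $|\Theta_0|\le(3T)^d$.

**Step 1: The learner.** An *auditor* is a pair $(\Delta,\mu)$, where $\Delta$ is a level and $\mu\in[1,1/\Delta]$ is a power of two. Let $H=O(\log^2T)$ be the number of auditors. Fix one, let $n$ be the number of chains in $\mathcal G(\Delta,\mu)$, and put
$$a=\frac\Delta{32},\qquad\gamma=\frac R{4Hn\Delta T},\qquad\lambda=\frac\gamma{4\tau}.$$
Note that $a\ge4\tau/T\ge\max\{|b_t|,1/T\}$.

In round $t$, the auditor forms a set $E_t$ of at most $n$ actions. For each chain that meets $\mathcal X_t(\Delta)$, it takes one action of $\mathcal X_t(\Delta)$ from the smallest member that does so. A point $\theta\in\Theta_0$ is *active* if some $x\in E_t$ has $\langle x,\theta-\hat\theta\rangle\ge7a$. In that case, fix such an action $x_t(\theta)$.

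The auditor keeps weights $W_t(\theta)$, starting from $W_1(\theta)=\lambda/|\Theta_0|$. Define
$$Q_t(x)=\frac{\sum_{\theta\text{ active},\,x_t(\theta)=x}W_t(\theta)}{1+\sum_\theta W_t(\theta)},\qquad q_t=\sum_xQ_t(x)\le1.$$

The learner runs Algorithm 1 with $m=m_1$, but executes step 3 only with probability $1/2$. Otherwise it picks a uniformly random auditor and does one of the following with equal probability.

- *Probe:* with probability $R/(\Delta T)$, play a uniformly random element of $E_t$, if there is one.
- *Follow up:* play each $x$ with probability $Q_t(x)$.

Any remaining probability goes to the optimistic action. Let $\pi_t$ be the resulting law of $X_t$. For every auditor,
$$\pi_t\ge\gamma\ \text{ on }E_t,\qquad Q_t\le4H\pi_t.\tag{5}$$

After the round, each auditor computes $y_t=\bar r_t-\langle X_t,\hat\theta\rangle-2a$. For every active $\theta$ with $x_t(\theta)=X_t$, it multiplies $W_t(\theta)$ by $1+\lambda y_t/\pi_t(X_t)$. Since $|y_t|\le2\tau$, this factor lies in $[1/2,3/2]$.

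**Step 2: The cost of auditing.** Let $\Phi_t=\lambda^{-1}\log(1+\sum_\theta W_t(\theta))$. Then $\Phi_t\ge0$, $\Phi_1\le1$, and
$$\Phi_{t+1}-\Phi_t\le\frac{Q_t(X_t)}{\pi_t(X_t)}\,y_t\le\frac{Q_t(X_t)}{\pi_t(X_t)}\big(|\langle X_t,u_t\rangle|+c_t^++\xi_t-a\big).$$
Take expectations, sum over $t$, and use (4) and (5):
$$\mathbb E\Phi_{T+1}+a\,\mathbb E\sum_tq_t\le1+4H\,\mathbb EK=\tilde O(R+C).\tag{6}$$

A probe or follow-up at level $\Delta$ has $D_t(X_t)\le2\Delta$. Probes therefore contribute $O(R)$ to $\mathbb E\sum_tD_t(X_t)$, and follow-ups contribute $\tilde O(R+C)$ by (6).

The level $\Delta_t$ is determined before the coin that decides whether step 3 is executed. So Lemma C.3 gives $\mathbb E\sum_t\Delta_t=2\,\mathbb E\sum_{t\in\mathcal T}\Delta_t=\tilde O(R+C)$. Optimistic actions are covered by Lemma 4.1. Altogether,
$$\mathbb E\sum_t\big(\Delta_t+D_t(X_t)\big)=\tilde O(R+C).\tag{7}$$

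**Step 3: The weight of the true parameter.** Fix $\theta^\circ\in\Theta_0$ within $1/T$ of $\theta^*$. Let $A$ be the number of rounds in which $\theta^\circ$ is active, and put $y'_t=y_t-\bar c_t$.

If $\theta^\circ$ is active and $X_t=x_t(\theta^\circ)$, then $\langle X_t,u_t\rangle\ge6a$. By (2) and $\tau\ge\sqrt T$,
$$\mathbb E_ty'_t\ge3a,\qquad|y'_t|\le2\tau,\qquad\mathbb E_t(y'_t)^2\le\Big(\frac{2\tau}{\sqrt T}+\frac{17}{16}\Big)^2\le\frac{12\tau^2}T\le3a\tau.$$
On $[-1/2,1/2]$, the function $\log(1+z)$ is increasing, $2$-Lipschitz, and at least $z-z^2$. Since $y_t\ge y'_t-c_t^-$, the increment of $\lambda^{-1}\log W_t(\theta^\circ)$ in such a round is at least
$$\frac{y'_t}{\pi_t(X_t)}-\frac{\lambda(y'_t)^2}{\pi_t(X_t)^2}-\frac{2c_t^-}\gamma.$$
Averaged over $X_t$ and the noise, the first two terms contribute at least $3a-3a\tau\lambda/\gamma\ge2a$ per active round. Since $\Phi_{T+1}\ge\lambda^{-1}\log W_{T+1}(\theta^\circ)$,
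$$2a\,\mathbb EA\le\mathbb E\Phi_{T+1}+\frac1\lambda\log\frac{|\Theta_0|}\lambda+\frac{2\bar C}\gamma.$$
Using (6), $\lambda^{-1}\le4\bar C/\gamma$ and $A\le T$, we obtain
$$\Delta\,\mathbb EA=\tilde O\Big(R+C+\Delta T\min\Big\{1,\frac{\mu^{(d-2)/2}\bar C}R\Big\}\Big).\tag{8}$$

**Step 4: Deceptive rounds.** Work on $\mathcal E$. Fix a level $\Delta$ and put $\mu_0=\min\{M,1/\Delta\}$. If $\mu_0\le m_1$, every round deceptive at level $\Delta$ has $\Delta\le\Delta_t$ by Lemma C.3. These rounds are covered by (7).

Otherwise $m_1<\mu_0\le C/R$. Consider the auditor $(\Delta,\mu)$, where $\mu$ is the smallest power of two that is at least $\mu_0$. In a round deceptive at level $\Delta$, the set $E_t$ contains an action from the set $G$ of Lemma C.2. This action has $\langle x,u_t\rangle\ge8a$, so $\theta^\circ$ is active.

Since $\Delta\le1/\mu_0$, (8) bounds the contribution of this level to $\mathbb E[\mathbf 1_{\mathcal E}\sum_t\Delta_t^*]$ by $\tilde O(R+C+T\psi_R(\mu_0))$. Sum over the levels and apply Lemma C.1, (4) and (7). ∎

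## D Analysis for the Lower Bounds

**Lemma D.1.** Every learner satisfies $\mathcal R(C)\ge\frac14\min\{T,\max\{C,\bar C\}\}$.

*Proof.* Use the actions $\pm e_1$, the parameters $\pm e_1/2$, and no noise. Let $n=\lfloor\min\{T,\max\{C,\bar C\}\}\rfloor$. In the first $n$ rounds, the adversary sets every reward to $1/2$ if $C\ge\bar C$, and to $-1/2$ otherwise. This costs at most $1$ per round. During these rounds the learner behaves identically under both parameters, so the two expected regrets sum to at least $n$. ∎

### D.1 Proof of Theorem 5.1

Put
$$\Delta=\frac1{512\mu},\qquad n_0=\frac{\bar C}{2\Delta},\qquad N=\lceil\mu^{(d-2)/2}\rceil,\qquad L=\Big\lceil\frac{32R}{N\bar C}\Big\rceil.$$
We will show that
$$\mathcal R(4R/\Delta)\ge\frac{\Delta T}{4L}-\bar C.\tag{9}$$
This implies the theorem, because $4R/\Delta=2^{11}\mu R$ and $L\le33\max\{1,R/(N\bar C)\}$. If $L>T$, the right side of (9) is negative, so assume $L\le T$.

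Divide the first $L\lfloor T/L\rfloor$ rounds into $L$ equal *blocks*. Later rounds offer only the action $0$. Within a block the decision set is constant. It consists of $0$ and some actions
$$x_y=(1,y)/\sqrt2,\qquad y\in\mathbb R^{d-1},\quad\|y\|\le1.$$

The *clean run* on such a sequence of decision sets has parameter $(-\sqrt2\Delta,0)$, no noise and no corruption. Every nonzero action has reward $-\Delta$. Hence, on every such sequence, the expected number of nonzero plays in the clean run is at most $R/\Delta$.

**Step 1: The attack.**

**Lemma D.2.** Fix a sequence of decision sets as above. Suppose $x_{y^*}$ is offered for the first time in block $j$, and that:

1. there is a unit vector $v$ with $\langle v,y^*\rangle\ge0$ and $\langle v,y^*-y\rangle\ge4\Delta$ for every other $x_y$ offered in blocks $1,\dots,j$;
2. with probability at least $1/2$, the clean run plays $x_{y^*}$ at most $n_0$ times in block $j$.

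Then (9) holds.

*Proof.* Let $\theta^*=\sqrt2\,(\Delta-\frac12\langle v,y^*\rangle,\ \frac12v)$. Then $\|\theta^*\|\le1$ and
$$\langle x_y,\theta^*\rangle=\Delta-\tfrac12\langle v,y^*-y\rangle.$$
The action $x_{y^*}$ has mean $\Delta$. Every other nonzero action in blocks $1,\dots,j$ has mean in $[\Delta-1,-\Delta]$.

Until the end of block $j$, the adversary changes the reward of each nonzero play to $-\Delta$. It stops if this would exceed the downward budget $\bar C$ or the upward budget $4R/\Delta$. A play of $x_{y^*}$ costs $2\Delta$ downward, and any other play costs at most $1$ upward.

Couple this run with the clean run by using the same random string. By condition 2 and Markov's inequality, with probability at least $1/4$ the clean run has at most $n_0$ plays of $x_{y^*}$ in block $j$ and at most $4R/\Delta$ nonzero plays in total. On this event both budgets suffice, so the two runs agree through block $j$.

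In that block, every action other than $x_{y^*}$ has regret at least $\Delta$. The expected regret is therefore at least $\frac14\Delta(\lfloor T/L\rfloor-n_0)$, which gives (9). ∎

**Step 2: A packing.** There is a set $\mathcal V$ of $N$ unit vectors in $\mathbb R^{d-1}$ with pairwise inner products at most $1-8\Delta$. For $d=2$ this is trivial, since $N=1$.

For $d\ge3$, take a maximal set with this separation. The caps of angle $\phi=\arccos(1-8\Delta)$ around its points cover the sphere. Each cap has normalized measure at most $\frac12\sin^{d-2}\phi$, as one sees by substituting $\sin t=\sin\phi\sin s$ in $\int_0^\phi\sin^{d-3}t\,dt$. Since $\sin^2\phi\le16\Delta\le1/\mu$, the set has at least $2\mu^{(d-2)/2}\ge N$ points.

**Step 3: Case (a).** Here $L\le\lceil32\mu\rceil\le64\mu$. So the radii $\rho_j=1-4\Delta(L-j)$ lie in $[1/2,1]$. In block $j$, offer $0$ and all $x_{\rho_jv}$ with $v\in\mathcal V$.

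Every $y^*=\rho_jv$ satisfies condition 1 of Lemma D.2. Its margin over the other points of block $j$ is at least $8\Delta\rho_j\ge4\Delta$. Its margin over earlier points is at least $\rho_j-\rho_{j-1}=4\Delta$.

One of these $LN$ actions has at most $R/(\Delta LN)\le n_0/16$ expected plays in the clean run. Markov's inequality gives condition 2.

**Step 4: Case (b).** Draw independent fair bits $\sigma_v$ and $B_{j,v}$ for $v\in\mathcal V$ and $j\le L$. In block $j$, offer $0$ and every $x_v$ with $\sigma_vB_{j,v}=1$. Consider the clean run, and let $Z^{(j)}$ be the learner's state at the start of block $j$. The bits $(B_{j,v})_v$ are independent of $(\sigma,\zeta,Z^{(j)})$. Define
$$O_{j,v}=\Big(\zeta,\ Z^{(j)},\ (B_{j,v'},\ \sigma_{v'}B_{j,v'})_{v'\ne v}\Big).$$

If $x_v$ is included in block $j$, the clean run during that block is a function of $O_{j,v}$. Let $\mathcal H_{j,v}$ be the set of values of $O_{j,v}$ for which it then plays $x_v$ more than $n_0$ times. For $i\in\{0,1\}$, put
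$$p^i_{j,v}=\Pr(O_{j,v}\in\mathcal H_{j,v}\mid\sigma_v=i).$$

*Offered actions are rarely checked.* The bit $B_{j,v}$ is independent of $(O_{j,v},\sigma_v)$. Thus the expected clean regret is at least $\sum_{j,v}\frac14p^1_{j,v}\,n_0\Delta$, which gives
$$\frac1{LN}\sum_{j,v}p^1_{j,v}\le\frac{8R}{LN\bar C}\le\frac14.\tag{10}$$

*New actions are rarely recognized.* The bit $\sigma_v$ is independent of all components of $O_{j,v}$ other than $Z^{(j)}$, taken together. Conditioning on $J=\{v'\ne v:B_{j,v'}=1\}$ therefore gives, for mutual information in nats,
$$I(\sigma_v;O_{j,v})=2^{-(N-1)}\sum_{J\subseteq\mathcal V\setminus\{v\}}I(\sigma_v;Z^{(j)}\mid\zeta,\sigma_J).$$
For each fixed $J$, the bits outside $J$ are independent given $(\zeta,\sigma_J)$. Hence
$$\sum_{v\notin J}I(\sigma_v;Z^{(j)}\mid\zeta,\sigma_J)\le I(\sigma_{\mathcal V\setminus J};Z^{(j)}\mid\zeta,\sigma_J)\le S\log2.$$
Summing over the $2^N$ sets $J$ shows that $\sum_vI(\sigma_v;O_{j,v})\le2S\log2$.

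Apply Pinsker's inequality to each of the two conditional laws of $O_{j,v}$ and their average. This gives $|p^0_{j,v}-p^1_{j,v}|\le\sqrt{2I(\sigma_v;O_{j,v})}$. By Jensen's inequality and $N\ge45S$,
$$\frac1{LN}\sum_{j,v}|p^0_{j,v}-p^1_{j,v}|\le\sqrt{\frac{4S\log2}N}\le\frac14.\tag{11}$$

By (10) and (11), some pair $(j,v)$ has $p^0_{j,v}\le1/2$. Fix values of all the bits, with $\sigma_v=0$, for which $O_{j,v}\in\mathcal H_{j,v}$ has probability at most $1/2$ over $\zeta$. Add $x_v$ to block $j$ of this sequence.

Since $\sigma_v=0$, this action has not been offered before. Condition 1 of Lemma D.2 holds by Step 2, and condition 2 holds by the choice of the bits. This proves (9). ∎

### D.2 Proofs of Corollaries 5.2 and 5.3

Define
$$R^\dagger(\mu)=\min\big\{T/\mu^2,\ \sqrt{T\bar C}\,\mu^{(d-6)/4}\big\}.$$
Then $T\psi_R(\mu)\le\mu R$ holds exactly when $R\ge R^\dagger(\mu)$. For $\mu\le m_\star$, the minimum is the second term, and
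$$R^\dagger(\mu)=(m_\star/\mu)^{(d+6)/4}\,\mu^{d/2}\bar C.\tag{12}$$

Take an $(R,m)$-tolerant learner and put $R'=4\kappa R$. Lemma D.1 gives $R'\ge\bar C$. Let $1\le\mu\le m/(2^{13}\kappa)$, and apply Theorem 5.1 with $R'$ in place of $R$. The corruption level $2^{11}\mu R'$ is at most $mR$, so the regret there is $\tilde O(\mu R)$. Consequently,
$$\text{if (a) or (b) holds for }\mu\text{ and }R',\text{ then }R=\tilde\Omega(R^\dagger(\mu)).\tag{13}$$

**Corollary 5.2.** Take $\mu=m/(2^{13}\kappa)$. If $\mu<1$, the claims follow from $R'\ge\bar C$ and $S\ge1$. Otherwise, either (a) fails, so that $R'>\mu^{d/2}\bar C$, or (12) and (13) apply. Both cases give $R=\tilde\Omega(m^{d/2}\bar C)$.

Likewise, either (b) fails, which gives the bound on $S$, or (12) and (13) give the stated alternative. The converse is Theorem 4.3. ∎

**Corollary 5.3.** Corollary 5.2 with $m=m_\star$ gives $R=\tilde\Omega(\bar C^{6/(d+6)}T^{d/(d+6)})$.

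Next take $\mu_2=(T/\bar C)^{2/(d+2)}$, for which
$$R^\dagger(\mu_2)=\mu_2^{(d-2)/2}\bar C=\bar C^{4/(d+2)}T^{(d-2)/(d+2)}.$$
If (a) fails for $\mu_2$, then $R'$ exceeds this quantity. If it holds, use (13). This proves the lower bound on $R$.

For the upper bound, apply Theorem 4.4 with $R=\bar C^\alpha T^{1-\alpha}$.

- If $d\le6$, then $R^\dagger$ is nonincreasing, $(R/\bar C)^{2/d}=m_\star$, and $R^\dagger(m_\star)=R$.
- If $d>6$, then $R^\dagger$ attains its maximum at $\mu_2$, where it equals $R$.

In both cases $T\psi_R(\mu)\le\mu R\le C$ throughout the supremum defining $\Psi_R(C)$. The regret is therefore $\tilde O(R+C)$.

Finally, let $d\in\{3,4,5\}$ and $\mu=(45S)^{2/(d-2)}$, so that (b) holds. If $\mu\le m_\star$, then (13) gives
$$R=\tilde\Omega\big(\sqrt{T\bar C}\,S^{-(6-d)/(2d-4)}\big).$$
If $\mu>m_\star$, the same bound follows from $R=\tilde\Omega(R^\dagger(m_\star))$. Substituting the optimal value of $R$ and solving for $S$ gives the last claim. ∎
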